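# On the Cost of Changing the Error Law in Uniform Deconvolution

Claude

*Autonomous unpublished manuscript*

## Abstract

A signal with an unknown, arbitrary distribution on a given bounded interval is observed with uniform errors. We ask how many such observations are needed to manufacture, to within a fixed total variation distance, $n$ observations with a different error law. For target densities that are bounded and positive and have regular tails, $O(n)$ observations suffice if and only if the target characteristic function is $O(1/|t|)$. Here the zeros of the uniform characteristic function play no role. For compactly supported targets they are decisive. Let the target be uniform, or Lipschitz, positive inside its supporting interval and monotone near the endpoints, and let the signal interval be longer than this support. Then $O(n)$ observations suffice if the target characteristic function vanishes at every zero of the uniform one, and otherwise order $n^2$ are necessary and sufficient. We also treat other discontinuous errors, and signals with a known background.

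*AMS Subject Classification:* Primary 62B15. Secondary 62G07, 65C10.

*Key-words:* Deconvolution; uniform distribution; zeros of characteristic functions; comparison of experiments; Bernoulli factory.

## 1. Introduction and summary

A signal recorded with an independent additive error is seen only through the convolution of its distribution with the error law. When the characteristic function of the error has no zeros, its decay governs how well a smooth density can be estimated; see Fan [7]. The uniform law, which describes blur caused by steady motion, is the basic example outside this theory, since its characteristic function vanishes periodically.

Feuerverger, Kim and Sun [8] showed that these zeros need not affect the rate. They corrected the empirical characteristic function by regression on its values at the zeros, and obtained the usual integrated squared error rate $n^{-2s/(2s+3)}$ for signals with $s$ derivatives and finite variance. The effect of zeros on rates has also been studied by Groeneboom and Jongbloed [11], Hall and Meister [12], Delaigle and Meister [5], Belomestny and Goldenshluger [1], and Goldenshluger and Kim [9]. Each of these papers fixes a loss and a smoothness class. They leave open whether a sample with uniform errors is really as informative as a sample with another error of the same order, and whether the position of the zeros bears on the answer.

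We study this question for all losses with values in $[0,1]$ at once, and without smoothness assumptions on the signal. Let the signal have an arbitrary distribution on $[0,L]$. Let $N(n)$ be the number of observations with errors uniform on $[0,1]$ needed to manufacture $n$ observations with error law $\nu$, up to a fixed error in total variation. Any procedure designed for $\nu$ can be run on the manufactured sample. We find two regimes.

- If $\nu$ has a bounded positive density with regular tails, the zeros are irrelevant. We have $N(n)=O(n)$ exactly when the characteristic function of $\nu$ is $O(1/|t|)$. This includes zero-free errors of the same order as the uniform.
- If $\nu$ is supported in an interval shorter than $L$, the zeros are decisive. Missing a single zero of the uniform characteristic function forces $N(n)$ to be at least of order $n^2$, and this order is attained for all piecewise Lipschitz densities. If no zero is missed, the cost is $O(n)$ for uniform targets and for the Lipschitz targets described in the abstract.

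For example, uniform errors can be widened by a factor $b<L$ at no cost if $b$ is an integer. Every other factor $b<L$, however close to an integer, costs order $n^2$.

Comparison by randomization goes back to Blackwell and Le Cam [16]. Torgersen [24] and Lehmann [17] treated a single observation with an unrestricted location parameter, and Lehmann showed that one uniform law dominates another only if the ratio of the widths is an integer. Our result gives the large sample price of that obstruction. Mu, Pomatto, Strack and Tamuz [20] compare large samples when the parameter has two values. Lou, Bresler and Pananjady [19] approximately convert single observations between location models, including the uniform, using signed kernels and rejection sampling.

The asymptotic equivalence theorems of Nussbaum [22], Brown, Carter, Low and Zhang [3], and Ray and Schmidt-Hieber [23] do not apply here. They need more than half a derivative, or a Besov condition that excludes jumps, together with a lower bound on the density. Uniform blurring of an arbitrary signal gives densities that can jump and vanish. Moreover, equivalence fails at smoothness one half (Brown and Zhang [4]). We show that it is restored at this smoothness, for functions between two positive constants, if a constant factor in the sample size is allowed. A further argument handles intensities that vanish.

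Section 2 collects standard tools. Section 3 treats uniform errors, with motivation in subsection 3.1 and the main theorem in subsection 3.2. Section 4 replaces the uniform by other input errors. Section 5 shows that a known background removes the quadratic cost.

We write $\|\cdot\|$ for the $L^2$ norm, $\hat g(t)=\int e^{itx}g(dx)$ for the Fourier transform, and $\varphi_\nu=\hat\nu$. The same letter denotes a distribution and its distribution function, and $U$ is the uniform density on $[0,1]$. We write $a_n\ll b_n$ if $a_n\le Cb_n$ for large $n$, and $a_n\asymp b_n$ if the reverse also holds. Constants $c,C>0$ may change from line to line. They never depend on $n$ or on the distribution of the signal.

## 2. Comparison of experiments

### 2.1. Preliminaries

One experiment *yields* another with error $\epsilon$ if some Markov kernel, not depending on the parameter, carries the first law to within total variation distance $\epsilon$ of the second for every parameter value.

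Let $\mathcal P_L$ be the set of all distributions on $[0,L]$, and fix $0<\epsilon<1/2$. Given an input error law $\mu$ and a target error law $\nu$, let $N(n)$ be the least $N$ such that $N$ independent observations from $F*\mu$ yield $n$ independent observations from $F*\nu$ with error $\epsilon$, for $F\in\mathcal P_L$. Implied constants may depend on $\epsilon,L,\mu,\nu$.

We use two auxiliary experiments on an interval. In $\mathcal S_m(p)$ we observe a Poisson process of intensity $mp$. In $\mathcal W_m(p)$ we observe
$$dZ(y)=p(y)\,dy+m^{-1/2}dW(y),$$
where $W$ is Brownian motion and $m$ is called the precision. The following facts are elementary.

- Either experiment can be split into independent copies whose values of $m$ add up to the original one. Poisson processes can also be thinned and superposed.
- A sample of size $N$ from $p$ yields $\mathcal S_{N/2}(p)$, and $\mathcal S_{2n}(p)$ yields a sample of size $n$, with errors tending to zero.
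- Errors add under composition and under independent products.
- The Kullback–Leibler divergence between $\mathcal W_m(p)$ and $\mathcal W_m(r)$ is $m\|p-r\|^2/2$. That of $\mathcal S_m(p)$ from $\mathcal S_m(r)$ is at most $m\int(p-r)^2/r$, and their total variation distance is at most $m\int|p-r|$.

We pass from divergence to total variation by Pinsker's inequality. The next lemma is the usual comparison of linear normal experiments; see Hansen and Torgersen [13].

**Lemma 2.1.** *Let $p_F$ and $r_F$ be square integrable and affine in $F$, with $\|r_{F_1}-r_{F_2}\|\le A\|p_{F_1}-p_{F_2}\|$ for all $F_1,F_2$. Then $\mathcal W_{A^2m}(p_F)$ yields $\mathcal W_m(r_F)$ without error.*

**Proof.** The map $p_{F_1}-p_{F_2}\mapsto r_{F_1}-r_{F_2}$ extends to a linear operator $T$ of norm at most $A$. Apply $T$ to the observation and correct by a known shift. The noise now has covariance $TT^*/(A^2m)\le I/m$. Add independent noise to make up the difference. □

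Let $H_\mu^2=H^2_\mu(F_1,F_2)$ be one minus the Hellinger affinity of $F_1*\mu$ and $F_2*\mu$.

**Lemma 2.2.** *There are $c_0,K_0>0$, depending only on $\epsilon$, such that $H_\nu^2\ge K_0/n$ implies $N(n)\ge c_0/H_\mu^2$. In particular, if $N(n)\ll n$, then $H_\nu^2\le CH_\mu^2$ for all pairs.*

**Proof.** A Markov kernel cannot increase total variation. The usual bounds for product measures therefore give
$$1-e^{-nH_\nu^2}\le (2N(n)H_\mu^2)^{1/2}+2\epsilon .$$
This proves the first assertion. For the second, take $n$ to be a large multiple of $1/H_\nu^2$. □

### 2.2. Exact simulation

A sequential procedure is *fast* if the number $T$ of inputs it reads satisfies $\mathbb Ee^{cT}\le2$ for some $c>0$, uniformly over the parameter range. By Chernoff's bound, a composition of fast procedures is fast. The following result on the Bernoulli factories of Keane and O'Brien [15] consists of Theorems 1 and 2 of Nacu and Peres [21].

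**Theorem 2.3.** *From independent coins with unknown probability $\theta$, a fast procedure produces a coin with probability exactly*

(i) *$2\theta$, for $\theta\in[0,1/2-\eta]$ with $\eta>0$ given;*

(ii) *$f(\theta)$, for $\theta$ in a closed subinterval of $(0,1)$ on which $f$ is real analytic with values in $(0,1)$.*

Uniformity in (ii) follows from the pointwise tail bound by compactness. Indeed, changing $\theta$ by $u$ changes the probability of any $k$ tosses by a factor of at most $e^{C|u|k}$.

**Lemma 2.4.** *Let $0<\alpha\le\lambda\le\beta$, with $\lambda$ unknown. From independent Poisson$(\lambda)$ variables, or from independent normal$(\lambda,1)$ variables, fast procedures produce exactly a coin with probability $\lambda/(2\beta)$, a Poisson$(\lambda)$ variable, and a normal$(\lambda,1)$ variable.*

**Proof.** Thresholding the inputs gives coins with probability $e^{-\lambda}$ or $\Phi(\lambda)$, where $\Phi$ is the normal distribution function. Both maps have analytic inverses, so Theorem 2.3(ii) gives coins with probability $\lambda/(2\beta)$. Thinning a Poisson$(2\beta)$ count with these coins gives the Poisson variable.

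For the normal variable we use the Poisson coin device of [2, 6]. Propose $z$ from the density proportional to $e^{-z^2/2}\max(1,e^{2\beta z})$, and toss a Poisson$(2\beta|z|)$ number of coins. Accept if none is heads when $z<0$, and if none is tails when $z\ge0$. The acceptance probability is $e^{\lambda z}/\max(1,e^{2\beta z})$, so an accepted $z$ is normal$(\lambda,1)$. Each trial succeeds with probability bounded below, and its cost has a bounded exponential moment. Hence the procedure is fast. □

## 3. Uniform deconvolution

In this section the input error has density $U$, whose characteristic function vanishes at $2\pi k$ for integers $k\ne0$.

### 3.1. Motivation for our results

Let $F_1,F_2\in\mathcal P_L$. Write $g$ for the signed measure $F_1-F_2$, and $G$ for the difference of the distribution functions. Since $g*U(y)=G(y)-G(y-1)$, telescoping gives $G(y)=\sum_{k\ge0}g*U(y-k)$. Hence
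$$\|G\|\le(L+1)\,\|g*U\|_{L^2[0,L]}.\tag{3.1}$$

Thus no perturbation is lost at the zeros. A wave of frequency $2\pi k$ is annihilated by $U$, but it has to be cut off at the ends of $[0,L]$, and it leaves a trace there.

That trace is measured against the sampling noise at the ends. Suppose that nearly all of the signal sits at the ends, and that a wave of amplitude $\theta$ runs through the gap between them. Uniform errors need about $\theta^{-2}$ observations to detect the wave. A narrow error that transmits the wave sees it against an almost empty background, and needs only about $\theta^{-1}$. An error with positive density leaves no gap empty, and gains nothing. This suggests the two regimes. The main work is to show that these comparisons of pairs can be realized by actual conversions.

### 3.2. Bounds on the cost of conversion

We use three classes of densities.

- A density $q$ is *regular positive* if it is bounded, is bounded away from zero on bounded intervals, and is continuously differentiable with $|q'|\le Kq$ outside some bounded interval.
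- It is *piecewise Lipschitz* if it has finitely many jumps and is Lipschitz between them.
- It is a *bump* if it is Lipschitz on $\mathbb R$, positive on an interval $(0,b)$, zero elsewhere, and monotone near $0$ and near $b$.

The Laplace, logistic and Cauchy densities are regular positive. So is
$$q_*(y)=\tfrac13e^{y}1_{\{y<0\}}+\tfrac23e^{-y}1_{\{y\ge0\}},\qquad \hat q_*(t)=\frac{3+it}{3(1+t^2)},$$
which is a zero-free error of the same order as the uniform.

**Theorem 3.1.** *Let the input error be uniform on $[0,1]$, and let the signal range over $\mathcal P_L$.*

(a) *If $\nu$ has a regular positive density, then $N(n)\ll n$ if and only if $\varphi_\nu(t)=O(1/|t|)$.*

(b) *If $\nu$ has a compactly supported, piecewise Lipschitz density, then $N(n)\ll n^2$.*

(c) *If $\nu$ is any law on $[0,b]$, $L>b$, and $\varphi_\nu(2\pi k)\ne0$ for some integer $k\ne0$, then $N(n)\gg n^2$.*

(d) *If $\nu$ has a bump density and $\varphi_\nu(2\pi k)=0$ for all integers $k\neq0$, then $N(n)\ll n$.*

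**Corollary 3.2.** *In the same setting, let $\nu$ be uniform on $[0,b]$. If $b$ is an integer or $b\ge L$, then $N(n)\ll n$. In every other case $N(n)\asymp n^2$.*

### 3.3. Sampling and white noise

We first compare the two auxiliary experiments under the condition
$$\int|p(y+u)-p(y)|^2dy\le V|u|\qquad\text{for all }u.\tag{3.2}$$
If $q$ is a bounded density with $|\hat q(t)|\le A/|t|$, Plancherel's formula shows that every $p=F*q$ satisfies (3.2) with $V=A^2$. It also gives
$$\|g*q\|\le A\|G\|.\tag{3.3}$$
These statements apply in particular to all densities of bounded variation.

**Proposition 3.3.** *Let $J$ be a bounded interval, and let $p$ range over the functions that satisfy (3.2) and $0<\alpha\le p\le\beta$ on $J$. For $0<m\le M$, on $J$, the experiment $\mathcal S_M(p)$ yields $\mathcal W_m(p)$, and $\mathcal W_M(p)$ yields $\mathcal S_m(p)$. In both cases the error is at most $C(m/M)^{1/4}$, where $C$ depends only on $\alpha,\beta,V$.*

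**Proof.** Truncating $p$ to $[\alpha,\beta]$ preserves (3.2), so we assume $\alpha\le p\le\beta$ everywhere. Condition (3.2) is invariant under dilation, so we may take $M=1$ and $J=[0,\ell]$. The assertion is trivial unless $m$ is small. Put $B=\lceil m^{-1/2}\rceil$, so that $mB\le1$.

For integer $s$, call $[s,s+1)\subset J$ a slot. The slots supply independent Poisson or normal variables with parameters $\lambda_s=\int_s^{s+1}p$.

*The construction.* Choose $s_0$ uniformly from $\{0,\dots,B-1\}$. Put $s_k=s_0+kB$ for those $k\ge0$ with $s_k+B\le\ell$. At each $s_k$ we place a job, which runs the procedure of Lemma 2.4 in order to produce a variable of the other kind with parameter $\lambda_{s_k}$.

Jobs are served from left to right. Job $k$ starts at slot $s_k$, or at the first slot after those read by its predecessors if that is later. It reads consecutive slots until its procedure stops. If the slots run out, the output is arbitrary.

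Since $mB\le1$, a correctly distributed result of job $k$ gives the required experiment on $[s_k,s_k+B)$, with $p$ replaced by the constant $\lambda_{s_k}$. We either thin the Poisson count and scatter its points uniformly, or add noise to the normal variable and interpolate by a Brownian bridge. On the rest of $J$, whose length is at most $2B$, we use the constant $\alpha$. Let $\bar p$ be the step function made of these constants.

*An ideal system.* Suppose instead that the slots never run out, and that every slot read by job $k$ has parameter $\lambda_{s_k}$. Given $s_0$, the output is then exactly the required experiment for $\bar p$. Jensen's inequality and (3.2) give
$$\mathbb E\|\bar p-p\|_{L^2(J)}^2\le2B\beta^2+\frac1B\sum_s\int_s^{s+1}\!\!\int_s^{s+B}(p(y)-p(x))^2dy\,dx\le(2\beta^2+V)B .$$
So the ideal output has error at most $C(mB)^{1/2}$.

In the ideal system, given $s_0$, the numbers $T_k$ of slots read by the jobs are independent and satisfy $\mathbb Ee^{cT_k}\le2$. Job $k$ finishes at position
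$$e_k=\max_{i\le k}(s_i+T_i+\dots+T_k).$$
Since $B$ is large,
$$P(e_k>s_k+j\mid s_0)\le\sum_{r\ge0}2^{r+1}e^{-c(rB+j)}\le4e^{-cj}.\tag{3.4}$$
Applied to the last job, this shows that a slot outside $J$ is needed with probability at most $4e^{-cB}$.

*Comparison of the two systems.* Consider the record of all random choices and all values read, up to the end of $J$. Each slot is read at most once. Given the past, the two systems therefore differ only in the parameter of the slot being read.

For both Poisson and normal slots, the divergence between parameters $\lambda,\lambda'\in[\alpha,\beta]$ is at most $C(\lambda-\lambda')^2$. Job $k$ reads slot $s_k+j$ only if $e_k>s_k+j$. By the chain rule and (3.4), the divergence of the ideal record from the actual one is at most
$$C\,\mathbb E\sum_k\sum_{j\ge0}e^{-cj}(\lambda_{s_k+j}-\lambda_{s_k})^2\le\frac CB\sum_{j\ge0}e^{-cj}\sum_s(\lambda_{s+j}-\lambda_s)^2\le\frac CB\sum_{j\ge0}e^{-cj}Vj .$$

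The total error is thus at most $C\{(mB)^{1/2}+B^{-1/2}+e^{-cB}\}\le Cm^{1/4}$. □

For monotone functions the lower bound on $p$ can be dropped, at quadratic cost.

**Proposition 3.4.** *Let $p$ range over the nondecreasing functions from $[0,\ell]$ to $[0,\beta]$. For every $\epsilon'>0$ there is $C$ such that, for all $m\ge1$, $\mathcal W_{Cm^2}(p)$ yields $\mathcal S_m(p)$ with error $\epsilon'$.*

**Proof.** Take two independent copies $Z',Z$, each of precision $M$. We use the first to locate the level sets of $p$, by the inverse process of Groeneboom [10].

For $\lambda>0$ let $\tau_\lambda$ be the largest minimizer of $D(y)=Z'(y)-\lambda y$ on $[0,\ell]$. It is nondecreasing in $\lambda$. We claim that
$$\mathbb E\int_0^{\tau_\lambda}(p-\lambda)_+^2\le\frac1M,\qquad \mathbb E\int_{\tau_\lambda}^\ell(\lambda-p)_+^2\le\frac1M.\tag{3.5}$$

The function $\psi=(p-\lambda)_+$ is nonnegative and nondecreasing. Integration by parts gives
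$$\int_0^{\tau_\lambda}\psi\,dD=\int_{[0,\tau_\lambda]}\{D(\tau_\lambda)-D(v)\}\,\psi(dv)\le0,$$
where $\psi(dv)$ has mass $\psi(0)$ at zero. The left side equals $\int_0^{\tau_\lambda}\psi^2+M^{-1/2}\int_0^{\tau_\lambda}\psi\,dW$. After a deterministic time change, this says that $u=M\int_0^{\tau_\lambda}\psi^2$ satisfies $u+\widetilde W(u)\le0$ for a Brownian motion $\widetilde W$. By time inversion, the last zero of $u+\widetilde W(u)$ is chi-squared with one degree of freedom, and so has mean one. This proves the first inequality. The second follows by reflection.

Fix a small $\eta>0$. Put $\lambda_j=2^j\eta/m$ for $0\le j\le k$, with $k\ge1$ so large that $\lambda_k\ge\beta$. Let $\tau_j=\tau_{\lambda_j}$ for $j<k$, and $\tau_k=\ell$. For $j<k$, let $J_j=[\tau_j,\tau_{j+1}]$, and let $p_j$ be $p$ truncated to $[\lambda_j,2\lambda_j]$. By (3.5),
$$\mathbb E\int_{J_j}(p-p_j)^2\le2/M.\tag{3.6}$$
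The function $p_j/\lambda_j$, extended by constants outside $[0,\ell]$, is monotone with values in $[1,2]$. It therefore satisfies (3.2) with $V=1$.

Set $\rho_j=\{m/(M\lambda_j)\}^{1/2}$, and take $M$ so large that $\rho_0\le1$. Condition on $Z'$. On $J_j$, add noise to $Z$ to reduce its precision to $\rho_jM$, and divide by $\lambda_j$. If the drift of $Z$ were $p_j$, the result would be $\mathcal W_{\rho_jM\lambda_j^2}(p_j/\lambda_j)$. Proposition 3.3 converts this into $\mathcal S_{m\lambda_j}(p_j/\lambda_j)=\mathcal S_m(p_j)$ with error $C\rho_j^{1/4}$.

By (3.6), replacing $p_j$ by $p$ in the input costs an expected divergence of at most $\rho_j$. Replacing it in the output costs at most $2m/(M\lambda_j)=2\rho_j^2$. The $\rho_j$ decrease geometrically, so the errors on all the $J_j$ add up to at most $C\rho_0^{1/4}$.

On $[0,\tau_0]$ we output no points. By (3.5) this costs at most $m\,\mathbb E\int_0^{\tau_0}p\le\eta\ell+m(\ell/M)^{1/2}$. The total error is at most
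$$C\{m^2/(M\eta)\}^{1/8}+\eta\ell+m(\ell/M)^{1/2}.$$
Choose $\eta$ small, and then $M$ a large multiple of $m^2$. □

### 3.4. Proof of Theorem 3.1

**Passage to white noise.** From $N$ observations we obtain $\mathcal S_{N/2}(F*U)$. Adding a known Poisson process gives $\mathcal S_{N/2}(1+F*U)$. Apply Proposition 3.3 on $[0,L]$, and then Lemma 2.1 with (3.1). For any $\epsilon'>0$ there is thus $c>0$ such that, for large $N$,
$$N\text{ observations yield }\mathcal W_{cN}(F)\text{ on }[0,L]\text{ with error }\epsilon'.\tag{3.7}$$
For the upper bounds in (a) and (b), it remains to obtain $\mathcal S_{2n}(F*q)$ from $\mathcal W_M(F)$, where $q$ is the target density. We do this by superposing finitely many Poisson processes, each made from its own independent part of $\mathcal W_M(F)$.

**Sufficiency in (a).** Choose $R$ so large that $|q'|\le Kq$ on $[y-L,y]$ whenever $|y|>R$.

On $[-R,R]$, the density $F*q$ lies between positive constants, and it satisfies (3.2). By (3.3), Lemma 2.1 and Proposition 3.3, precision $M=Cn$ suffices for this part.

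For $|y|>R$, put
$$\lambda(y)=\frac{F*q(y)}{q(y)}=\frac{q(y-L)}{q(y)}+\int_0^L\frac{q'(y-x)}{q(y)}F(x)\,dx .$$
Then $1/\beta\le\lambda(y)\le\beta$ with $\beta=e^{KL}$, and the kernel in the integral is bounded by $K\beta$. One copy of $\mathcal W_C(F)$ therefore gives a normal$(\lambda(y),1)$ variable for any chosen $y$.

Generate candidate points on $|y|>R$ with intensity $4\beta nq$. Retain each with probability $\lambda(y)/(2\beta)$, using Lemma 2.4 and fresh copies of $\mathcal W_C(F)$. The retained points have exactly the intensity $2nF*q$. The expected number of copies used is $O(n)$. By Markov's inequality, total precision $Cn$ suffices except on an event of arbitrarily small probability.

**Necessity in (a).** Let $\chi\ge0$ be smooth and nonzero, with compact support in $(0,L)$. For $t\ge1$, put $G_t(x)=\chi(x)\sin(tx)/t$ and $g_t=G_t'$. The $g_t$ are uniformly bounded. For a small fixed $c$, the functions $1/L\pm cg_t$ are therefore densities on $[0,L]$ bounded below by $1/(2L)$.

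Their convolutions with $U$ are bounded below on the support of $g_t*U$. Hence $H_\mu^2\le C\|G_t\|^2\le C/t^2$. If $N(n)\ll n$, Lemma 2.2 gives
$$|\hat g_t(t)\varphi_\nu(t)|\le\int|g_t*\nu|\le CH_\nu\le C/t .$$
Since $|\hat g_t(t)|\to\frac12\int\chi>0$, the assertion follows.

**Proof of (b).** Let $q$ have jumps of sizes $c_i\ne0$ at points $u_i$, and Lipschitz constant $K$ between them. Choose $\eta>0$ so that $2\eta K\le\min|c_i|$ and distinct jumps are more than $4\eta$ apart.

We remove each jump by a ramp. For an upward jump, and $v=y-u_i\in[j\eta,(j+1)\eta)$ with $j$ an integer, put
$$k_i(x,y)=\frac{c_i}{w}\,(x-(j-1)\eta)_+1_{\{x\le v\}},\qquad w=v-(j-1)\eta\in[\eta,2\eta).$$
As a function of $u=y-x$, this is $c_i(1-(u-u_i)/w)_+1_{\{u\ge u_i\}}$. It lies below $q(u)$, because $c_i/w\ge K$. For a downward jump use the mirror image.

The ramps have disjoint supports in $u$. Taking the larger one-sided limit as the value of $q$ at each jump, we find that
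$$r(x,y)=q(y-x)-\sum_ik_i(x,y)$$
is nonnegative, and Lipschitz in $x$ uniformly in $y$. Only a bounded range of $y$ matters.

For the contribution of $r$, write
$$r_F(y)=\int r(x,y)\,dF(x)=r(L,y)-\int_0^L\partial_xr(x,y)F(x)\,dx .$$
Replace $F(x)\,dx$ by the observed $dZ(x)$ and take the positive part. This gives $\tilde r$ with $\mathbb E\int|\tilde r-r_F|\le CM^{-1/2}$. A Poisson process of intensity $2n\tilde r$ has error at most $CnM^{-1/2}$.

On each of the finitely many relevant intervals for $v$, an upward jump contributes $(c_i/w)p_F(v)$, where
$$p_F(v)=\int_{x\le v}h(x)\,dF(x),\qquad h(x)=(x-(j-1)\eta)_+ .$$
This function is nonnegative, bounded and nondecreasing. Moreover,
$$p_{F_1}(v)-p_{F_2}(v)=h(v)G(v)-\int_{-\infty}^vh'G$$
has norm at most $C\|G\|$ on that interval. By Lemma 2.1 and Proposition 3.4, precision $Cn^2$ gives a Poisson process of intensity $2n(c_i/\eta)p_F$ with arbitrarily small error. Thin it by the known factor $\eta/w$. Downward jumps are handled by reflection. Superposition and (3.7) complete the proof.

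**Proof of (c).** The following lemma holds for arbitrary $\mu$ and $\nu$.

**Lemma 3.5.** *Suppose there are $F_0\in\mathcal P_L$, a bounded real function $e$ vanishing off $[0,L]$, and an interval $I$, such that*
$$|e*\mu|\le C\,F_0*\mu\ \text{ as measures},\qquad (F_0*\nu)(I)=0,\qquad \int_Ie*\nu\ne0 .$$
*Then $N(n)\gg n^2$.*

**Proof.** Scale $e$ so that $|e|\le1$, and put $e_\pm=1_{[0,L]}\pm e$. For small $\theta>0$ define
$$F_\pm=\Bigl(1-\theta\int e_\pm\Bigr)F_0+\theta e_\pm(x)\,dx\in\mathcal P_L .$$
Both laws $F_\pm*\mu$ dominate $\frac12F_0*\mu$, and their difference is at most $C\theta F_0*\mu$ in modulus. Hence $H_\mu^2\le C\theta^2$.

The laws $F_\pm*\nu$ give $I$ the probabilities $\theta a_\pm$, where $a_+\ne a_-$ do not depend on $\theta$. Hence $H_\nu^2\ge\frac12\theta(\sqrt{a_+}-\sqrt{a_-})^2$. Take $\theta$ to be a large multiple of $1/n$ and apply Lemma 2.2. □

For (c), let $F_0$ put mass one half at each of $0$ and $L$, and let $e(x)=\cos(2\pi kx)$ on $[0,L]$. The function $e*U$ is bounded and vanishes outside $[0,1]\cup[L,L+1]$, where $F_0*U\ge1/2$. The interval $(b,L)$ has no mass under $F_0*\nu$. On it, $e*\nu$ is a sinusoid of amplitude $|\varphi_\nu(2\pi k)|>0$. Lemma 3.5 applies with a suitable $I\subset(b,L)$.

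**Proof of (d).** The hypothesis says that $\sum_{k\in\mathbb Z}q(y-k)$ is constant. Therefore
$$\sigma(s)=\sum_{k\ge0}q'(s-k)=-\sum_{k\ge1}q'(s+k)$$
is bounded, vanishes off $[0,b-1]$, and satisfies $U*\sigma=q$. It may change sign. By the monotonicity assumption, however, it is nonnegative near $0$ and near $b-1$. Thus $U*|\sigma|=q$ outside a compact subinterval of $(0,b)$. On that subinterval $q$ is bounded below, so for some $K$,
$$U*|\sigma|\le Kq.\tag{3.8}$$

We construct an exact sampler. Let $\sigma_\pm$ be the positive and negative parts of $\sigma$, and put $p_\pm=F*U*\sigma_\pm$, so that $p_+-p_-=F*q$. Adding independent noise with density proportional to $\sigma_+$ to one observation gives a proposal $y$ with density $p_+/\int\sigma_+$. We shall reject it with probability $p_-(y)/p_+(y)$.

Draw fresh observations $Y$, stopping at each with probability $|\sigma(y-Y)|/\|\sigma\|_\infty$. Record heads if $\sigma(y-Y)<0$ at the stop. The expected number of draws is at most $\|\sigma\|_\infty/p_+(y)$. By (3.8), the probability of heads is
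$$\theta=\frac{p_-(y)}{p_+(y)+p_-(y)}\le\frac12-\frac1{2K}.$$

Theorem 2.3(i) turns such coins into coins with probability $2\theta$. Choose $j\ge1$ with probability $2^{-j}$, toss $j$ of the latter coins, and reject if all are heads. The rejection probability is $\sum_{j\ge1}\theta^j=p_-(y)/p_+(y)$, as required.

An accepted proposal has density exactly $F*q$, and the overall acceptance probability is the constant $1/\int\sigma_+$. By Wald's identity, the expected number of observations per proposal is at most
$$1+C\int_{\{p_+>0\}}p_+(y)\,\frac{dy}{p_+(y)}\le1+C(L+b).$$
So $n$ exact outputs have expected cost $O(n)$, and Markov's inequality gives $N(n)\ll n$. □

**Proof of Corollary 3.2.** If $b$ is an integer, add independent noise uniform on $\{0,\dots,b-1\}$.

If $b\ge L$, first convert in this way to an integer width $k\ge b$. The density of an observation is then $F(y)/k$ on $[0,L)$, $1/k$ on $[L,k)$, and $\{1-F(y-k)\}/k$ on $[k,k+L]$. Discard the observations in $[b,k)$, and move those beyond $k$ to the left by $k-b$. Each observation is kept with probability $b/k$, and those kept have law $F*\nu$.

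In the remaining cases $L>b$ and $\varphi_\nu(2\pi)\ne0$, so parts (b) and (c) apply. □

**Remark 3.6.** Part (a) transfers every guarantee that holds in probability for the zero-free error $q_*$ to uniform errors. The cost is a constant factor in the sample size and $\epsilon$ in the probability. This covers estimation in any norm, adaptation, testing and confidence bands, for any subclass of $\mathcal P_L$. It does not contain the theorem of [8], which allows unbounded signals and bounds an expectation.

**Remark 3.7.** The theorem does not classify every target. The normal and one-sided exponential laws lie outside its classes. For general piecewise Lipschitz targets that have jumps and share all the zeros, we have proved only the upper bound (b).

## 4. Other input errors

The same pattern holds for other discontinuous errors, once complex zeros are counted. For compactly supported laws, the quotient $\varphi_\nu/\varphi_\mu$ is entire exactly when each complex zero of $\varphi_\mu$ is a zero of $\varphi_\nu$ of at least the same multiplicity.

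**Theorem 4.1.** *Let the signal range over $\mathcal P_L$.*

(a) *Sufficiency in Theorem 3.1(a), and Theorem 3.1(b), hold for every input density of bounded variation that has at least one jump.*

(b) *Let $\mu$ and $\nu$ be arbitrary laws on $[0,a]$ and $[0,b]$. If $L>2a+b$ and $\varphi_\nu/\varphi_\mu$ is not entire, then $N(n)\gg n^2$.*

(c) *Let $\mu$ have a density of bounded variation, supported in $[0,a]$, with jumps at both $0$ and $a$. If $\nu$ has a bump density and $\varphi_\nu/\varphi_\mu$ is entire, then $N(n)\ll n$.*

(d) *If $\mu$ has a regular positive density and $\nu$ has compact support, then $N(n)\gg n^2$.*

In particular, converting uniform errors into $q_*$ costs $O(n)$, whereas converting back costs exactly order $n^2$. Over all of $\mathcal P_L$, the error with zeros is in this sense the more informative of the two.

**Proof.** (a) Let $q_0$ be the input density, and let the finite signed measure $\rho$ be its derivative. Then $g*q_0=G*\rho$. To obtain (3.7) we need only the analogue of (3.1) on some bounded interval. As in Wiener's theorem,
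$$\frac1{2R}\int_{t_0-R}^{t_0+R}|\hat\rho(t)|^2dt=\iint e^{it_0(x-y)}\frac{\sin R(x-y)}{R(x-y)}\rho(dx)\rho(dy)$$
tends to the sum of the squared jumps as $R\to\infty$, uniformly in $t_0$.

Since $\hat\rho$ is bounded, there is $c>0$ such that $E=\{|\hat\rho|\ge c\}$ occupies a fixed positive fraction of every interval of some fixed length. For such a set, the Logvinenko–Sereda theorem [14] states that $\int|\hat G|^2\le C\int_E|\hat G|^2$ for all square integrable $G$ supported in $[0,L]$. Hence $\|G\|\le C\|G*\rho\|$.

Outside $J=[-R',L+R']$, the norm of $G*\rho$ is at most $|\rho|(\{|s|>R'\})\|G\|$. Taking $R'$ large gives
$$\|G\|\le C\|g*q_0\|_{L^2(J)}.\tag{4.1}$$
The rest of the argument is unchanged.

(b) Choose $z\in\mathbb C$ where $\varphi_\nu$ vanishes to order exactly $r\ge0$ and $\varphi_\mu$ vanishes to higher order. By the binomial formula, the convolution of $x^re^{-izx}$ with $\mu$ is zero. Its convolution with $\nu$ is a nonzero multiple of $e^{-izy}$.

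Let $e$ be the restriction to $[0,L]$ of the real or the imaginary part of $x^re^{-izx}$. We choose the part so that $e*\nu$ is not identically zero on $(a+b,L-a)$. Let $F_0$ be uniform on $[0,a]\cup[L-a,L]$.

The function $e*\mu$ vanishes on $[a,L]$, and elsewhere it involves only values of $e$ on the support of $F_0$. So $|e*\mu|\le CF_0*\mu$. Also $F_0*\nu$ gives no mass to $(a+b,L-a)$. Apply Lemma 3.5.

(c) The sampler in Theorem 3.1(d) applies once we find a bounded, compactly supported $\sigma$ with $q_0*\sigma=q$ and $q_0*|\sigma|\le Kq$.

The measure $\rho$ has an atom of size $q_0(0+)>0$ at zero. For large $\gamma$, we have $\int_{(0,a]}e^{-\gamma s}|\rho|(ds)<q_0(0+)$. A Neumann series then gives a convolution inverse $\rho^{-1}$ on $[0,\infty)$ with $\int e^{-\gamma s}|\rho^{-1}|(ds)<\infty$. The function $\sigma=\rho^{-1}*q'$ is locally bounded, vanishes on the negative axis, and satisfies $q_0*\sigma=q$.

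The function $e^{-\gamma s}\sigma(s)$ lies in $L^1\cap L^2$, and its Fourier transform is $(\varphi_\nu/\varphi_\mu)(t+i\gamma)$. An entire quotient of entire functions of exponential type is again of exponential type [18]. By the Paley–Wiener theorem, $\sigma$ has compact support, and so it is bounded.

For small $y>0$, monotonicity of $q$ gives
$$q_0*|\sigma|(y)\le C\int_0^y|\sigma|\le C\int_0^y|q'|=Cq(y).$$
Repeat the construction from the right, using the jump at $a$. It gives the same $\sigma$, since a compactly supported solution of $q_0*\sigma=q$ is determined by its Fourier transform. Hence $\sigma$ vanishes to the right of $b-a$, and the same bound holds near $b$. In between, $q$ is bounded below.

(d) Take $F_0$ to be the point mass at zero and $e=1_{[0,L]}$. Regular positivity gives $q_0(y-x)\le Cq_0(y)$ for $x\in[0,L]$ and all $y$. Apply Lemma 3.5 with $I=(b,b+L)$, where $b$ is the right endpoint of the support of $\nu$. □

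## 5. Signals with a background

The quadratic cost arises from nearly empty parts of the sample space. Suppose now that the signal includes a known background, so that its law is
$$F_\kappa=(1-\kappa)F+\kappa\Lambda,\qquad F\in\mathcal P_L,$$
where $0<\kappa<1$ and $\Lambda$ is uniform on $[-1,L+1]$. Let $N_\kappa(n)$ be the cost of conversion over this class.

**Theorem 5.1.** *Let the input and target densities $q_0$ and $q$ have bounded variation, and let $q$ have compact support.*

(a) *If $q_0$ has a jump, then $N_\kappa(n)\ll n$.*

(b) *If $q_0$ has compact support, then $N_\kappa(n)\ll n$ if and only if there is $C$ such that $\|g*q\|\le C\|g*q_0\|$ for all differences $g$ of members of $\mathcal P_L$.*

**Proof.** The set $A=[0,L]+\operatorname{supp}q$ is a finite union of bounded intervals. Off $A$, the density $F_\kappa*q$ does not depend on $F$, so that part of the Poisson process can be generated directly. On $A$ the density is bounded above, and it is at least
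$$\frac{\kappa}{L+2}\,\min_{s\in\operatorname{supp}q}\int_{s-1}^{s+1}q>0 .$$
Proposition 3.3 therefore converts $\mathcal W_{Cn}(F_\kappa*q)$ into the required sample.

The same proposition, applied after adding a known Poisson process, converts $N$ input observations into $\mathcal W_{cN}(F_\kappa*q_0)$ on any given bounded interval. Lemma 2.1 joins the two conversions. Its hypothesis follows from (3.3) and (4.1) in case (a), and it is the assumed inequality in case (b).

For necessity in (b), the bounds above apply to both densities. They give $H_\nu^2\asymp\|g*q\|^2$ and $H_\mu^2\asymp\|g*q_0\|^2$, uniformly over the class. Now use Lemma 2.2, whose proof is valid for any class of signals. □

With such a background, all compactly supported error densities of bounded variation with a jump can be converted into one another at linear cost, wherever their zeros lie. By Theorem 4.1(a), applied on $[-1,L+1]$, the zero-free error $q_*$ belongs to the same equivalence class.
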